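# An Arithmetic Law for the Number of Folds in Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$-fold cross-validation (KFCV) estimates the risk of a learning rule accurately for some values of $k$. For which other values must it be accurate? We answer this question for symmetric rules with bounded losses, without assuming stability. Consistency passes from a set of fold numbers $k$ to a further number $l$ exactly when $1-1/l$ is a product of integer powers of the fractions $1-1/k$. Thus, if 5-fold and 10-fold cross-validation are consistent, then so are 9-fold and 81-fold cross-validation, while every other choice can fail. The same law governs sub-Gaussian tail bounds at the rate $n^{-1/2}$. At every rate $n^{-\alpha}$ with $0<\alpha<1/2$ the answer is different: no fold number attains the rate, or exactly one does, or all do. We also give finite-sample comparisons between fold numbers, and a data-driven choice of $k$ that satisfies an oracle inequality.

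## 1 Introduction

Cross-validation [Stone, 1974, Geisser, 1975] is usually run with a number of folds fixed by convention, most often five or ten. Abou-Moustafa and Szepesvári [2017] end their stability analysis of KFCV by questioning this convention. They argue that $k$ affects only constant factors for highly stable rules, expect larger $k$ to be preferable for less stable ones, and ask for a mechanism that chooses $k$. Their discussion suggests a more basic question. Each rule and distribution determine the set of fold numbers for which KFCV concentrates around the true risk. *Which sets can occur?*

Earlier work bounds the error of KFCV from assumptions on the rule. Burman [1989] expands its bias and variance in regular models. Building on the stability analyses of Devroye and Wagner [1979] and Bousquet and Elisseeff [2002], Kale et al. [2011] bound its variance, and Bayle et al. [2020] prove a central limit theorem. Zou et al. [2026] show that for regularized estimators in proportional dimension the mean squared error is $k^{-2}+n^{-1}$, up to logarithms. On the negative side, Aghbalou et al. [2023] show that KFCV with fixed $k$ can be inconsistent for stable rules. Nachum et al. [2026] study minimax limits of KFCV, and point out that a rule with poor loss stability may still be cross-validated accurately. Blum et al. [1999] need no assumption on the rule, but their target is the average risk of the $k$ fitted hypotheses. To our knowledge, it has not been asked what the accuracy of some fold numbers implies about the others.

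One might guess that the set of accurate fold numbers is closed upwards, or else that it is arbitrary. Both guesses are wrong. We show that KFCV can be accurate only if the risk is nearly additive over large blocks of the sample. As a result, its error is equivalent to a distance between the sample sizes $n$ and $(1-1/k)n$. The triangle inequality for this distance turns multiplicative relations among the fractions $1-1/k$ into inequalities among the errors. Our main result, Theorem 3, classifies the possible sets completely, both for consistency and for every polynomial rate up to $n^{-1/2}$.

Some ingredients come from other subjects. In the theory of regular variation, it is classical that the dilations under which a function is asymptotically invariant form a group, and that two incommensurable dilations suffice for regular enough functions [Bingham et al., 1987]. Isolating a countable group by a sequence of frequencies is the idea behind characterized subgroups [Bíró et al., 2001]. Our choice of $k$ adapts the pairwise comparison method of Goldenshluger and Lepski [2011].

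## 2 Setup and Notations

A learning problem consists of a hypothesis space $\mathcal H$, an instance space $\mathcal X$, and a loss $\ell:\mathcal H\times\mathcal X\to[0,1]$. The examples $X,X_1,X_2,\dots$ are i.i.d. with law $\mathscr P$, and $\mathcal S_n=(X_1,\dots,X_n)$. The risk of $h$ is $R(h,\mathscr P)=\mathbb E\,\ell(h,X)$. A learning rule is a map $\mathtt A:\cup_n\mathcal X^n\to\mathcal H$. All functions are taken to be measurable. Unless stated otherwise, $\mathtt A$ is *symmetric*, meaning that it ignores the order of its input.

Write $[n]=\{1,\dots,n\}$. For a finite index set $I$, put
$$Z_I=R\big(\mathtt A((X_i)_{i\in I}),\mathscr P\big),\qquad Z_n=Z_{[n]},\qquad r(n)=\mathbb EZ_n .$$
For real $x\ge1$, let $r(x)=r(\lfloor x\rfloor)$. The quantity to be estimated is the random risk $Z_n$.

The $L_2$-stability coefficient is $\beta_2(n,1)=\|\ell(\mathtt A(\mathcal S_n),X)-\ell(\mathtt A(\mathcal S_{n-1}),X)\|_2$. The *uniform* stability coefficient replaces this norm by a supremum over samples and test points.

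### 2.1 Risk Estimators

Let $\mathbb K=\{2,3,\dots\}$, and write $\theta_k=1-1/k$ for $k\in\mathbb K$. For $n\ge k$, split $[n]$ into consecutive folds $\mathcal F_1,\dots,\mathcal F_k$ whose sizes differ by at most one. Let $\widehat R(h,\mathcal F)$ be the mean loss of $h$ on the examples indexed by $\mathcal F$, and let $\mathcal S_n^{-\mathcal F}$ be the sample without those examples. The KFCV estimate and its noiseless version are
$$\widehat R_k=\frac1k\sum_{b=1}^k\widehat R\big(\mathtt A(\mathcal S_n^{-\mathcal F_b}),\mathcal F_b\big),\qquad \bar R_k=\frac1k\sum_{b=1}^k Z_{[n]\setminus\mathcal F_b}.$$
By symmetry, any other partition with these fold sizes gives the same joint law of $(\widehat R_k,\bar R_k,Z_n)$.

### 2.2 Accuracy of the Estimates

Throughout, $\|\cdot\|$ is either the $L_q$ norm for a fixed $q\in[2,\infty)$, or the sub-Gaussian norm
$$\|Y\|_{\psi_2}=\sup_{q\ge2}\sqrt{2/q}\,\|Y\|_q .$$
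Up to universal constants, $\|Y\|_{\psi_2}\le\varepsilon$ means that $|Y|\le\varepsilon\sqrt{\log(2/\delta)}$ with probability $1-\delta$, for every $\delta\in(0,1)$.

Each of these norms depends only on the law of $Y$, lies between $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and is contracted by conditional expectations. For i.i.d. centered variables,
$$\big\|N^{-1}(Y_1+\dots+Y_N)\big\|\le cN^{-1/2}\|Y_1\|. \tag{1}$$
Here $c=\sqrt q$ for $L_q$ [Rio, 2009], and $c\ge\sqrt2$ is a universal constant for $\psi_2$ [Vershynin, 2018, Proposition 2.6.1].

Define the errors
$$e_k(n)=\|\widehat R_k-Z_n\|,\qquad \bar e_k(n)=\|\bar R_k-Z_n\|.$$
Apply the $L_q$ case of (1) conditionally on a training set. It shows that a mean loss over $m$ held-out examples differs from the corresponding risk by at most $c/\sqrt m$, in either kind of norm. Hence
$$|e_k(n)-\bar e_k(n)|\le\|\widehat R_k-\bar R_k\|\le c\sqrt{2k/n}. \tag{2}$$
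Validation noise of this order can occur even for a constant rule. Theorem 4 of Abou-Moustafa and Szepesvári [2017] has no term for it, and we do not use that theorem.

**Definition 1** (Accurate fold numbers). *Let $0\le\alpha\le1/2$. A function of $n$ is* $\alpha$-small *if it is $O(n^{-\alpha})$ when $\alpha>0$, or $o(1)$ when $\alpha=0$. We set*
$$\mathcal K_\alpha=\mathcal K_\alpha(\mathtt A,\ell,\mathscr P)=\{k\in\mathbb K:\ e_k(n)\text{ is }\alpha\text{-small}\}.$$

Since losses are bounded, $\mathcal K_0$ is the set of $k$ for which $\widehat R_k-Z_n\to0$ in probability, whichever norm is used. With the norm $\psi_2$, the set $\mathcal K_{1/2}$ consists of those $k$ that admit a tail bound $C\sqrt{\log(2/\delta)/n}$.

## 3 Closed Sets of Fold Numbers

**Definition 2** (Closure). *The closure $\overline K$ of $K\subset\mathbb K$ is the set of $l\in\mathbb K$ such that $\theta_l$ belongs to the multiplicative group generated by $\{\theta_k:k\in K\}$. The set $K$ is* closed *if $\overline K=K$.*

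The empty set and $\mathbb K$ are closed. The following facts describe some of the others. Proofs that are not given in the text are in the Appendix.

**Proposition 1.**

1. *If $j\ne k$, then $\log\theta_j/\log\theta_k$ is irrational. In particular, singletons are closed.*
2. *Finite sets have finite closures. Moreover, $\overline{\{2,3\}}=\{2,3,4,9\}$ and $\overline{\{5,10\}}=\{5,9,10,81\}$.*
3. *The closure of a set of primes contains no further prime. The closure of the set of all primes is $\mathbb K$.*
4. *A closed set that omits $k$ omits an integer in $((k-1)t,kt]$, for every integer $t\ge1$.*

## 4 Main Tool

Our tool is a two-sided description of the error of KFCV. For an index set $B$, let $\mathbb E_B$ integrate out $(X_i)_{i\in B}$, and put $\Delta_B=\mathrm{Id}-\mathbb E_B$. These operators commute, and $\|\Delta_BY\|\le2\|Y\|$. The *interaction* of the risk at sample size $s$ is
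$$\iota(s)=\max\big\{\|\Delta_B\Delta_TZ_s\|:\ B,T\subset[s],\ B\cap T=\emptyset\big\}.$$
It vanishes when the risk is a sum of functions of single examples.

The first lemma says that the interaction must be small if exchanging examples between two folds hardly changes $\bar R_k$.

**Lemma 1.** *Let $k$ divide $n$. Let $B\subset\mathcal F_1$ and $B'\subset\mathcal F_2$ have equal sizes, and suppose that $|B|$ and $|\mathcal F_1\setminus B|$ are at least $n/N$ for an integer $N$. Let $U$ be a function of $\mathcal S_n$ that is unchanged when the examples in $B$ are exchanged with those in $B'$. Then*
$$\iota(\theta_kn)\le32kN^2\,\|\bar R_k-U\|.$$

Small interaction in turn makes the risk nearly additive over blocks. Fix a block length $m$, and let $B_i=\{(i-1)m+1,\dots,im\}$. For a multiple $s$ of $m$, define
$$\phi_s(x_1,\dots,x_m)=\mathbb E[Z_s\mid X_1=x_1,\dots,X_m=x_m]-r(s).$$
We write $\phi_s(B_i)$ for this function evaluated at the examples in $B_i$.

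**Lemma 2.** *If $s=am$, then $\big\|Z_s-r(s)-\sum_{i=1}^a\phi_s(B_i)\big\|\le a\,\iota(s)$.*

### 4.1 A Distance Between Sample Sizes

For multiples $s,t$ of $m$, put
$$d_m(s,t)=|r(s)-r(t)|+\Big\|\frac sm\phi_s(B_1)-\frac tm\phi_t(B_1)\Big\|+\iota(s)+\iota(t).$$
This quantity is symmetric and satisfies the triangle inequality. It makes no reference to a number of folds. To treat the risk and its estimates together, set $\theta_\infty=1$ and $\bar R_\infty=Z_n$.

**Lemma 3.** *Let $j,k$ be distinct elements of $\mathbb K\cup\{\infty\}$. Let $n=am$, where $m\ge2$ and the integer $a$ is divisible by each of $j,k$ that is finite. Then*
$$C^{-1}d_m(\theta_jn,\theta_kn)\le\|\bar R_j-\bar R_k\|\le a\,d_m(\theta_jn,\theta_kn),$$
*where $C$ depends only on $a$.*

The constant does not depend on the rule, the distribution, $m$, or the norm. This uniformity allows us to transfer tail bounds as well as mean squared errors.

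## 5 The Fold Numbers for Which KFCV Is Accurate

### 5.1 Comparing Different Numbers of Folds

**Theorem 1** (Transfer inequality). *Let $a_0,\dots,a_N$ be positive integers with $a_N=\theta_la_0$. Suppose that each ratio $a_i/a_{i-1}$ equals $\theta_{k_i}$ or $\theta_{k_i}^{-1}$ for some $k_i\in\mathbb K$. Then, for all $m\ge2$,*
$$e_l(a_0m)\le C\Big(\sum_{i=1}^Ne_{k_i}\big(\max(a_{i-1},a_i)\,m\big)+\frac c{\sqrt m}\Big),$$
*where $C$ depends only on $a_0,\dots,a_N$.*

*Proof.* If $a$ and $\theta_ka$ are integers, then $k$ divides $a$. So Lemma 3 applies to every pair below, and
$$\bar e_l(a_0m)\le a_0\,d_m(a_0m,a_Nm)\le a_0\sum_i d_m(a_{i-1}m,a_im)\le C\sum_i\bar e_{k_i}\big(\max(a_{i-1},a_i)m\big).$$
Now use (2). □

For example, the sequences $9,10,8$ and $81,90,100,80$ give
$$\begin{aligned}e_9(9m)&\le C\big(e_{10}(10m)+e_5(10m)+c/\sqrt m\big),\\ e_{81}(81m)&\le C\big(e_{10}(90m)+e_{10}(100m)+e_5(100m)+c/\sqrt m\big).\end{aligned}$$

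The same tool identifies what is measured when two KFCV estimates are compared.

**Theorem 2** (Disagreement of two estimates). *Let $j,k,l\in\mathbb K$ satisfy $\theta_j=\theta_k\theta_l$, and let $n=\operatorname{lcm}(j,k)\,m$ with $m\ge2$. Then the two quantities*
$$\|\widehat R_j-\widehat R_k\|+\frac c{\sqrt n}\qquad\text{and}\qquad e_l(\theta_kn)+\frac c{\sqrt n}$$
*are within a factor of each other that depends only on $j$ and $k$.*

*Proof.* By Lemma 3, both $\|\bar R_j-\bar R_k\|$ and $\bar e_l(\theta_kn)$ are equivalent to $d_m(\theta_jn,\theta_kn)$. Now use (2). □

Thus the gap between the 5-fold and 10-fold estimates has the size of the error of 9-fold cross-validation on $0.9n$ examples. Their agreement does not validate either of them. Below we construct a rule with $\mathcal K_0=\mathcal K_{1/2}=\{9\}$, for which they agree to order $n^{-1/2}$ although both are inconsistent.

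### 5.2 Main Result

We need three more lemmas. The first removes the divisibility conditions.

**Lemma 4.** *Suppose $\mathcal K_\alpha\neq\emptyset$. Then $\|Z_{n+1}-Z_n\|$ is $\alpha$-small. Moreover, $l\in\mathcal K_\alpha$ whenever $e_l(n)$ is $\alpha$-small along the multiples of some fixed integer.*

The second gives two constraints, each of which can fail at one endpoint of $[0,1/2]$.

**Lemma 5.**

1. *If $\alpha<1/2$ and $\mathcal K_\alpha\ne\emptyset$, then $\|Z_n-r(n)\|$ is $\alpha$-small.*
2. *If $\alpha>0$ and $|\mathcal K_\alpha|\ge2$, then $r(n)=r_\infty+O(n^{-\alpha})$ for a constant $r_\infty$.*

The third uses the freedom left at the endpoints. At $\alpha=0$ the expected risk can oscillate with $n$. At $\alpha=1/2$ the random part of the risk can.

**Lemma 6.** *Let $K$ be closed, let $\alpha\in\{0,1/2\}$, and let $\omega_n\to\infty$. There are a learning problem, a distribution, and a symmetric rule with uniform stability $O(\omega_n/n)$, such that $\mathcal K_\alpha=K$. For $\alpha=1/2$, the expected risk can be taken to be constant in $n$.*

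**Theorem 3** (Classification). *Let $K\subset\mathbb K$. Say that $K$* occurs at exponent $\alpha$ *if $K=\mathcal K_\alpha$ for some learning problem, distribution, and symmetric rule.*

1. *At $\alpha=0$ and at $\alpha=1/2$, the set $K$ occurs if and only if it is closed.*
2. *At $0<\alpha<1/2$, the set $K$ occurs if and only if it is empty, a singleton, or $\mathbb K$.*
3. *For any $\omega_n\to\infty$, every set in part 1 occurs with uniform stability $O(\omega_n/n)$. In contrast, for the $L_2$ norm and rules with $\beta_2(n,1)=O(1/n)$, the sets that occur at any $\alpha\in[0,1/2]$ are exactly those in part 2.*

Proposition 1 makes this concrete, both for consistency and for sub-Gaussian bounds at the rate $n^{-1/2}$.

- Accuracy with 5 and 10 folds forces accuracy with 9 and 81 folds, and with no other number.
- No finite list of fold numbers forces all the others, but the list of primes does.
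- If one fold number fails, then arbitrarily large ones fail too.
- No inequality like that of Theorem 1 can hold when $l$ lies outside the closure of the $k_i$.

Symmetry is needed only at the parametric rate, at least in $L_2$. At that rate we can also bound the cost of choosing a wrong $k$.

**Proposition 2.** *Use the $L_2$ norm, and allow $\mathtt A$ to be non-symmetric. Then parts 1 and 2 of Theorem 3 remain true for $\alpha<1/2$. Also, if $|\mathcal K_{1/2}|\ge2$, then $e_l(n)=O(n^{-1/2}\log n)$ for every $l\in\mathbb K$.*

### 5.3 Choosing the Number of Folds

Let $J\subset\mathbb K$ be a finite set of at least two candidates. By Theorem 3, any one of them may be the only accurate one. So every fixed choice can fail, including the largest. The data can nevertheless make the choice.

Let $M=\prod_{k\in J}k$, and suppose that $M$ divides $n$. Identify $[n]$ with $[n/M]\times\prod_{k\in J}[k]$. Let the fold $\mathcal F^k_b$ consist of the indices whose $k$-coordinate is $b$, and compute $\widehat R_k$ with these folds. For $j\ne k$, define
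$$\widehat R_{jk}=\widehat R_{kj}=\frac1{jk}\sum_{a\le j,\ b\le k}\widehat R\Big(\mathtt A\big(\mathcal S_n^{-(\mathcal F^j_a\cup\mathcal F^k_b)}\big),\ \mathcal F^j_a\cup\mathcal F^k_b\Big).$$
Let $\hat k$ minimize $V(k)=\max_{j\in J\setminus\{k\}}|\widehat R_j-\widehat R_{jk}|$ over $k\in J$.

**Theorem 4** (Oracle inequality). *For every symmetric rule and every distribution,*
$$\|\widehat R_{\hat k}-Z_n\|\le\min_{k\in J}\Big\{e_k(n)+2\sum_{j\in J\setminus\{k\}}e_k(\theta_jn)\Big\}+8c\,|J|\sqrt{\frac{\max J}{n}} .$$
*For general $n$, apply the procedure to the first $M\lfloor n/M\rfloor$ examples. Its error as an estimate of $Z_n$ is then $\alpha$-small whenever $J\cap\mathcal K_\alpha\ne\emptyset$.*

The procedure has no tuning parameter, and it needs neither $\alpha$ nor a stability coefficient. For $J=\{5,10\}$ it runs the learner 65 times.

## 6 Concluding Remarks and Outlook

The accuracy of KFCV for one fold number is tied to its accuracy for others through the multiplicative relations among the training fractions. For consistency and for the parametric rate, these relations are the only constraints. In particular, a larger $k$ is not automatically safer, even when the expected risk does not depend on the sample size.

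The rules that realize the closed sets are artificial. They show what cannot be deduced from stability, or from the success of other fold numbers, and we do not suggest that common algorithms behave like them. If $r(n)$ converges and $\alpha<1/2$, the proof of Lemma 5 shows that $\mathcal K_\alpha$ is empty or equal to $\mathbb K$. The finite-sample statements in Theorems 1, 2 and 4 apply to every symmetric rule, including rules used in dimensions that grow with $n$. We have not optimized their constants. Theorem 2 compares norms, and so does not itself give a confidence interval from one dataset.

We leave three cases open: non-symmetric rules at $\alpha=1/2$, fold numbers that grow with $n$, and rates faster than $n^{-1/2}$. In the last case the validation noise can no longer be set aside by (2).

## References

- K. Abou-Moustafa and C. Szepesvári. An a priori exponential tail bound for k-folds cross-validation. arXiv, 2017.
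- A. Aghbalou, A. Sabourin, and F. Portier. On the bias of K-fold cross validation with stable learners. *AISTATS*, 2023.
- P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.
- N. Bingham, C. Goldie, and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- A. Bíró, J.-M. Deshouillers, and V. Sós. Good approximation and characterization of subgroups of R/Z. *Studia Sci. Math. Hungar.*, 2001.
- A. Blum, A. Kalai, and J. Langford. Beating the hold-out. *COLT*, 1999.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- P. Burman. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika*, 1989.
- L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory*, 1979.
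- S. Geisser. The predictive sample reuse method with applications. *JASA*, 1975.
- A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation. *Ann. Statist.*, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Kale, R. Kumar, and S. Vassilvitskii. Cross-validation and mean-square stability. *ICS*, 2011.
- N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 1979.
- D. Lehmer. On a problem of Størmer. *Illinois J. Math.*, 1964.
- M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 2007.
- I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
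- M. Stone. Cross-validatory choice and assessment of statistical predictions. *JRSS B*, 1974.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Zou, K. Rahnama Rad, and A. Maleki. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189, 2026.

## Appendix

### Proof of Proposition 1

*Part 1.* Suppose $\theta_j^u=\theta_k^v$ with coprime positive integers $u,v$. Both fractions are in lowest terms, so $j^u=k^v$ and $(j-1)^u=(k-1)^v$. Then $j-1$ and $j$ are both $v$-th powers of positive integers, which forces $v=1$. Likewise $u=1$, and hence $j=k$.

*Part 2.* Størmer's theorem states that, for any finite set of primes, only finitely many $k$ have all prime factors of $k(k-1)$ in that set. For the primes $2,3,5$, these $k$ are
$$2,\ 3,\ 4,\ 5,\ 6,\ 9,\ 10,\ 16,\ 25,\ 81;$$
see Lehmer [1964] for both facts. The first fact gives finiteness.

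The fractions $\theta_2,\theta_3$ generate the numbers $2^u3^v$, which selects $2,3,4,9$ from the list. Next, $\theta_5^u\theta_{10}^v=2^{2u-v}3^{2v}5^{-u-v}$. The even exponent of 3 excludes $3,4,6,16,25$. The value $\theta_2$ is excluded because it would require $v=0$ and $u+v=0$. Finally, $\theta_9=\theta_5/\theta_{10}$ and $\theta_{81}=\theta_5/\theta_{10}^2$.

*Part 3.* All prime factors of $p-1$ are smaller than $p$. By induction, the numbers $\theta_p$ with $p$ prime form a basis of the free abelian group $\mathbb Q_{>0}$.

*Part 4.* The product of $\theta_j$ over $(k-1)t<j\le kt$ telescopes to $\theta_k$. □

### Proof of Lemma 1

Put $T=\mathcal F_1\setminus B$, $I=[n]\setminus\mathcal F_2$, and $W=\bar R_k-U$. Let $W'$ be the value of $W$ after the exchange, so that $\|W'\|=\|W\|$. The exchange changes neither $U$ nor the terms of $\bar R_k$ with $b\ge3$. Therefore
$$k(W-W')=Z_I+Z_{[n]\setminus\mathcal F_1}-Z_{(I\setminus B)\cup B'}-Z_{[n]\setminus(T\cup B')}.$$
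The second and fourth terms do not involve the examples in $T$. The third does not involve those in $B$. Applying $\Delta_B\Delta_T$ removes these three terms and gives
$$\|\Delta_B\Delta_TZ_I\|\le8k\|W\|.$$

If $B_0\subset B$, then $\Delta_{B_0}=\Delta_{B_0}\Delta_B$, and similarly for $T_0\subset T$. Hence
$$\|\Delta_{B_0}\Delta_{T_0}Z_I\|\le32k\|W\|.$$
By symmetry, this holds for all disjoint $B_0,T_0\subset I$ with $|B_0|\le|B|$ and $|T_0|\le|T|$.

Any two disjoint subsets of $I$ can each be split into at most $N$ pieces of these respective sizes. For disjoint pieces $D_1,\dots,D_N$,
$$\Delta_{D_1\cup\dots\cup D_N}=\sum_i\mathbb E_{D_1\cup\dots\cup D_{i-1}}\Delta_{D_i}.$$
Expanding both operators in this way gives at most $N^2$ terms, each of norm at most $32k\|W\|$. Since $|I|=\theta_kn$, the lemma follows. □

### Proof of Lemma 2

Let $P_i$ and $Q_i$ be the unions of the blocks in $[s]$ before and after $B_i$. Then
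$$Z_s-r(s)=\sum_{i=1}^a\mathbb E_{Q_i}\Delta_{B_i}Z_s,\qquad \phi_s(B_i)=\mathbb E_{P_i}\mathbb E_{Q_i}\Delta_{B_i}Z_s .$$
The remainder is therefore $\sum_i\mathbb E_{Q_i}\Delta_{P_i}\Delta_{B_i}Z_s$. Each of its terms has norm at most $\iota(s)$. □

### Proof of Lemma 3

Name the indices so that $k$ is finite and either $j<k$ or $j=\infty$. Put $s=\theta_jn$, $t=\theta_kn$, and $W=\bar R_j-\bar R_k$.

*Upper bound.* Every fold is a union of blocks, and each block belongs to a fraction $\theta_k$ of the $k$ training sets. By Lemma 2,
$$\|\bar R_k-L_k\|\le a\,\iota(t),\qquad\text{where } L_k=r(t)+\frac1a\sum_{i=1}^a\frac tm\phi_t(B_i). \tag{3}$$
The same holds with $j,s$ in place of $k,t$, including when $j=\infty$. Subtracting gives $\|W\|\le a\,d_m(s,t)$.

*Lower bound.* We have the exact identities
$$\mathbb EW=r(s)-r(t),\qquad \mathbb E[W\mid (X_i)_{i\in B_1}]-\mathbb EW=\frac1a\Big(\frac sm\phi_s(B_1)-\frac tm\phi_t(B_1)\Big).$$
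So the first two terms of $d_m(s,t)$ sum to at most $(1+2a)\|W\|$.

To bound $\iota(t)$, let $B$ and $B'$ be the first $\lfloor m/2\rfloor$ indices of the first and second $k$-folds. Exchanging them leaves $\bar R_j$ unchanged. This is clear for $j=\infty$. For $j<k$, both sets lie in the first $j$-fold, because $a/j\ge a/k+1$. Lemma 1, with $U=\bar R_j$ and $N=3a$, gives
$$\iota(t)\le288ka^2\|W\|.$$

It remains to bound $\iota(s)$. If $j=\infty$, apply $\Delta_B\Delta_T$ to $Z_n=W+\bar R_k$, for arbitrary disjoint $B,T$. Since $\Delta_B\Delta_TZ_I=\Delta_{B\cap I}\Delta_{T\cap I}Z_I$, this gives $\iota(s)\le4\|W\|+\iota(t)$.

If $j<k$, each $j$-fold contains at least two blocks, and $L_k$ is unchanged by exchanging two blocks. Apply Lemma 1 to the $j$-folds, with $U=L_k$, with single blocks as $B$ and $B'$, and with $N=a$. By (3),
$$\iota(s)\le32ja^2\big(\|W\|+a\,\iota(t)\big).$$
The finite fold numbers are at most $a$, so all these constants are bounded in terms of $a$. □

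### Proof of Lemma 4

We first record an elementary fact about recursions.

**Proposition 3.** *Let $u_n\ge0$ be bounded, let $\varepsilon_n$ be $\alpha$-small, and let $0<\rho<1$ and $0\le\kappa<\rho^\alpha$. Suppose that, for some $L$ and all large $n$,*
$$u_n\le\varepsilon_n+\kappa\max_{|s-\rho n|\le L}u_s .$$
*Then $u_n$ is $\alpha$-small.*

*Proof.* If $\alpha=0$, then $\limsup u_n\le\kappa\limsup u_n$ with $\kappa<1$. If $\alpha>0$, choose $\kappa'\in(\kappa\rho^{-\alpha},1)$. The sequence $v_n=n^\alpha u_n$ satisfies $v_n\le C+\kappa'\max_{s<n}v_s$ for large $n$, so it is bounded by induction. □

Put $\eta_n=\|Z_{n+1}-Z_n\|$. For any $l\in\mathbb K$, take the $l$ folds of $[n]$ and add $n+1$ to a smallest one. The resulting fold sizes still differ by at most one. One training set is unchanged, and the other $l-1$ each gain one example. For these partitions,
$$\|\bar R_l(\mathcal S_{n+1})-\bar R_l(\mathcal S_n)\|\le\theta_l\max_{|s-\theta_ln|\le1}\eta_s . \tag{4}$$
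Taking $l=k\in\mathcal K_\alpha$ gives
$$\eta_n\le\bar e_k(n)+\bar e_k(n+1)+\theta_k\max_{|s-\theta_kn|\le1}\eta_s .$$
By (2), $\bar e_k$ is $\alpha$-small. Since $\theta_k<\theta_k^\alpha$, Proposition 3 shows that $\eta_n$ is $\alpha$-small.

By (4), $|\bar e_l(n+1)-\bar e_l(n)|$ is then $\alpha$-small for every $l$. Every $n$ is within a bounded distance of a multiple of a given integer, so the second claim follows from (2). □

### Proof of Lemma 5

*Part 1.* Fix $k\in\mathcal K_\alpha$, and write $\theta=\theta_k$ and $\sigma_n=\|Z_n-r(n)\|$. Let $U_{s,n}$ be the average of $Z_I$ over all $I\subset[n]$ with $|I|=s$. If $k$ divides $s$, averaging over these sets and over their partitions into $k$ equal folds gives
$$\|U_{s,n}-U_{\theta s,n}\|\le\bar e_k(s).$$
For $n=k^tm$ and $s=(k-1)^tm$, it follows that $\|Z_n-U_{s,n}\|\le\sum_{i=0}^{t-1}\bar e_k(\theta^in)$.

Following Hoeffding [1963], write $U_{s,n}$ as an average, over permutations of the sample, of means of $N=\lfloor\theta^{-t}\rfloor$ independent copies of $Z_s$. By (1),
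$$\sigma_n\le2\sum_{i=0}^{t-1}\bar e_k(\theta^in)+cN^{-1/2}\sigma_s .$$
Since $\alpha<1/2$, we can fix $t$ so large that $cN^{-1/2}<\theta^{t\alpha}$. By Lemma 4, rounding a general $n$ down to a multiple of $k^t$ changes $\sigma_n$ by an $\alpha$-small amount. Proposition 3, with $\rho=\theta^t$, completes this part.

*Part 2.* For any $\alpha\in[0,1/2]$, the set
$$\Gamma=\{\gamma>0:\ |r(\gamma x)-r(x)|\text{ is }\alpha\text{-small as real }x\to\infty\} \tag{5}$$
is a multiplicative group. If $k\in\mathcal K_\alpha$ and $k$ divides $n$, then $|r(\theta_kn)-r(n)|\le\bar e_k(n)$. By Lemma 4, $|r(n+1)-r(n)|$ is $\alpha$-small. Hence $\theta_k\in\Gamma$. If $|\mathcal K_\alpha|\ge2$, part 1 of Proposition 1 shows that $\Gamma$ is dense in $(0,\infty)$.

Now let $\alpha>0$ and $k\in\mathcal K_\alpha$. Summing a geometric series shows that $p(x)=\lim_{t\to\infty}r(\theta_k^{-t}x)$ exists, where $t$ runs through the integers, and that
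$$|p(x)-r(x)|=O(x^{-\alpha}).$$
Passing to the limit in (5) gives $p(\gamma x)=p(x)$ for all $\gamma\in\Gamma$.

Given $x,y>0$ and a large integer $n$, density provides $\gamma,\gamma'\in\Gamma$ with $\gamma x,\gamma'y\in[n,n+1)$. Both $p(x)$ and $p(y)$ then equal $r(n)+O(n^{-\alpha})$. Letting $n\to\infty$ shows that $p$ is constant. □

### Proof of Lemma 6

Let $\mathcal X=\{-1,1\}$ with the uniform distribution, $\mathcal H=[0,1]$, and $\ell(h,x)=h$. The risk of a hypothesis is then its value. A constant rule handles $K=\mathbb K$, so assume $K\ne\mathbb K$. List $\mathbb K\setminus K$ as $l_1,l_2,\dots$, with every element repeated infinitely often. By decreasing $\omega_n$, we may assume $\omega_n\le\sqrt n$.

*Step 1: frequencies.* We claim that for each $\nu\ge1$ there is $\tau_\nu\ge1$ with
$$|\theta_k^{\,i\tau_\nu}-1|\le1/\nu\quad\text{for }k\in K,\ k\le\nu,\qquad\text{and}\qquad|\theta_{l_\nu}^{\,i\tau_\nu}-1|\ge1. \tag{6}$$

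Let $G\subset\mathbb Q_{>0}$ be the group generated by $\{\theta_k:k\in K\}$. Since $K$ is closed, $\theta_{l_\nu}\notin G$. The characters of an abelian group separate its points. So some homomorphism $\chi$ from $\mathbb Q_{>0}$ to the unit circle is trivial on $G$ and has $\chi(\theta_{l_\nu})\ne1$. Replacing $\chi$ by a power, we may assume $|\chi(\theta_{l_\nu})-1|\ge\sqrt3$.

The logarithms of the primes are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large $\tau$ for which $p^{i\tau}$ is as close as we wish to $\chi(p)$, simultaneously for any finite set of primes $p$. This proves (6).

*Step 2: amplitudes.* Define the tent functions $w_\nu(u)=(\nu-|u-u_\nu|)_+$. Choose the centers $u_\nu>\nu$ to increase so quickly that consecutive supports are at distance at least 2, and
$$\nu+\tau_\nu\le\omega_n\qquad\text{whenever }\log n\ge u_\nu-\nu .$$

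Fix $k$. For large $n$, the logarithms of the training sizes lie in $[\log n-1,\log n]$, and this interval meets at most one support. If it meets none, both rules below have $Z_n-\bar R_k=0$. Otherwise let $\nu$ be the index of that support, so that $\nu\to\infty$ with $n$. Put $w=w_\nu(\log n)$ and
$$D_k(n)=\cos(\tau_\nu\log n)-\cos\big(\tau_\nu\log(\theta_kn)\big)=\operatorname{Re}\big[n^{i\tau_\nu}(1-\theta_k^{\,i\tau_\nu})\big].$$
Then (6) has two consequences.

* **(a)** If $k\in K$, then $|D_k(n)|\le1/\nu$ for all large $n$.
* **(b)** If $k\notin K$, there are infinitely many $n$ with $D_k(n)\ge1/2$ and $w\ge\nu-7$.

To see (b), take a large $\nu$ with $l_\nu=k$. Since $\tau_\nu\ge1$, some $u\in[u_\nu,u_\nu+2\pi]$ satisfies $\operatorname{Re}[e^{i\tau_\nu u}(1-\theta_k^{\,i\tau_\nu})]\ge1$. Taking $n=\lfloor e^u\rfloor$ changes the phase by $O(\tau_\nu/n)=o(1)$.

*Step 3: the case $\alpha=0$.* Let
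$$\mathtt A(\mathcal S_n)=\frac12+\sum_\nu\frac{w_\nu(\log n)}{2\nu}\cos(\tau_\nu\log n).$$
Its uniform stability is $O(\omega_n/n)$. The tents are 1-Lipschitz and the training sizes are $\theta_kn+O(1)$, so
$$Z_n-\bar R_k=\frac{w}{2\nu}D_k(n)+O\Big(\frac1\nu+\frac{\omega_n}n\Big).$$
By (a) and (b), this tends to zero exactly when $k\in K$.

*Step 4: the case $\alpha=1/2$.* For $w\ge0$ and $|y|\le1$, let
$$\Phi_w(y)=y\,\min\{w,\log(1/|y|)\},\qquad\Phi_w(0)=0.$$
This is a truncation of the nearly additive function $y\log(1/|y|)$, familiar from Kalton and Peck [1979]. It is odd, bounded by $1/e$ in absolute value, and $(w+1)$-Lipschitz in $y$. It also satisfies $|\Phi_w(y)-\Phi_{w'}(y)|\le|y|\,|w-w'|$. If $|y|\le Y\le1$ and $\Lambda=\min\{w,\log(1/Y)\}$, then
$$|\Phi_w(y)-\Lambda y|\le|y|\log(Y/|y|)\le Y. \tag{7}$$

With $\bar X_n$ the sample mean, define
$$\mathtt A(\mathcal S_n)=\frac12+\sum_\nu\cos(\tau_\nu\log n)\,\Phi_{w_\nu(\log n)}(\bar X_n).$$
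Oddness gives $r(n)=1/2$. Removing an example changes $\bar X_n$ by at most $2/n$, so the uniform stability is $O((\nu+\tau_\nu)/n)=O(\omega_n/n)$.

Let $y_1,\dots,y_k$ be the means of the $k$ training sets, and put $Y=\max\{|\bar X_n|,|y_1|,\dots,|y_k|\}$. By (1), $\|Y\|=O(n^{-1/2})$. In each term of $\bar R_k$, replace the tent height by $w$ and the cosine by $\cos(\tau_\nu\log(\theta_kn))$. This changes $\bar R_k$ by $O(Y+\omega_n/n)$.

Each example has weight $1/n+O(n^{-2})$ in $k^{-1}\sum_by_b$, so this average equals $\bar X_n+O(1/n)$. By (7),
$$\frac1k\sum_b\Phi_w(y_b)=\Phi_w(\bar X_n)+O(Y+\nu/n).$$
Therefore, for every sample,
$$Z_n-\bar R_k=D_k(n)\,\Phi_w(\bar X_n)+O(Y+\omega_n/n),$$
with a constant depending only on $k$. The remainder has norm $O(n^{-1/2})$.

If $k\in K$, then (a) and $|\Phi_w(y)|\le\nu|y|$ bound the main term by $|\bar X_n|$. Hence $k\in\mathcal K_{1/2}$.

If $k\notin K$, take the sample sizes from (b). By the central limit theorem, the event $1\le\sqrt n|\bar X_n|\le2$ has probability bounded away from zero. On this event,
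$$\sqrt n\,|D_k(n)\Phi_w(\bar X_n)|\ge\tfrac12\min\{\nu-7,\ \log(\sqrt n/2)\}\to\infty .$$
Hence $k\notin\mathcal K_{1/2}$. □

### Proof of Theorem 3

*Part 1.* Let $l\in\overline{\mathcal K_\alpha}$, and write $\theta_l=\prod_{i=1}^N\theta_{k_i}^{\pm1}$ with $k_i\in\mathcal K_\alpha$. Choose an integer $a_0$ that clears the denominators of all partial products. Let $a_i$ be $a_0$ times the $i$-th partial product. By Theorem 1, $e_l$ is $\alpha$-small along the multiples of $a_0$, so Lemma 4 gives $l\in\mathcal K_\alpha$. Thus $\mathcal K_\alpha$ is closed. Lemma 6 gives the converse.

*Part 2.* If $|\mathcal K_\alpha|\ge2$, Lemma 5 gives $\|Z_n-r_\infty\|=O(n^{-\alpha})$. The triangle inequality and (2) then give $\mathcal K_\alpha=\mathbb K$.

For the converse, use the learning problem of Lemma 6. A constant rule realizes $\mathbb K$. For $0<\rho<1$, let $\tau=2\pi/\log\rho$ and
$$\mathtt A(\mathcal S_n)=\tfrac12+\tfrac12\cos(\tau\log n).$$
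This rule has uniform stability $O(1/n)$, and
$$Z_n-\bar R_l=\tfrac12\operatorname{Re}\big[n^{i\tau}(1-\theta_l^{\,i\tau})\big]+O(1/n).$$
Every point of the unit circle is a limit point of $n^{i\tau}$. So the error is $O(1/n)$ if $\theta_l$ is an integer power of $\rho$, and otherwise it does not tend to zero. Taking $\rho=\theta_k$ realizes $\{k\}$, and taking $\rho=1/3$ realizes $\emptyset$. These examples work at every $\alpha\in[0,1/2]$.

*Part 3.* The first claim is contained in Lemma 6. For the second, the examples just given show that the sets of part 2 occur.

Suppose that $\beta_2(n,1)=O(1/n)$ and $|\mathcal K_\alpha|\ge2$. Jensen's inequality gives $\|Z_n-Z_{n-1}\|_2\le\beta_2(n,1)$. By the Efron–Stein inequality,
$$\operatorname{Var}Z_n\le\sum_{i=1}^n\mathbb E\big(Z_n-Z_{[n]\setminus\{i\}}\big)^2=O(1/n).$$
If $\alpha>0$, part 2 of Lemma 5 now gives $\|Z_n-r_\infty\|_2=O(n^{-\alpha})$, and hence $\mathcal K_\alpha=\mathbb K$.

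If $\alpha=0$, use $|r(n)-r(n-1)|=O(1/n)$. For every $l$ and every $\gamma$ in the group (5), this implies
$$\limsup_{x\to\infty}|r(\theta_lx)-r(x)|\le C\,|\log(\theta_l/\gamma)|.$$
That group is dense, so the left side is zero. Together with the variance bound, this gives $l\in\mathcal K_0$. □

### Proof of Proposition 2

Let $k\in\mathcal K_\alpha$ and $\sigma_n^2=\operatorname{Var}Z_n$. Even without symmetry, $\mathbb E\bar R_k$ depends only on the fold sizes. The proof of Lemma 4, applied to expectations, therefore shows that $|r(n+1)-r(n)|$ is $\alpha$-small. The statements about the group (5), and part 2 of Lemma 5, follow as before.

Next we use the variance drop argument; see Madiman and Barron [2007]. Expand each $Z_{[n]\setminus\mathcal F_b}$ in its orthogonal Hoeffding decomposition. A component indexed by a nonempty set can occur for at most $k-1$ values of $b$, because the set meets some fold. Applying Cauchy–Schwarz to each component gives
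$$\operatorname{Var}\bar R_k\le\frac{k-1}{k^2}\sum_b\operatorname{Var}Z_{[n]\setminus\mathcal F_b}.$$
Hence
$$\sigma_n\le\bar e_k(n)+\sqrt{\theta_k}\max_{|s-\theta_kn|\le1}\sigma_s . \tag{8}$$

For $\alpha<1/2$, Proposition 3 shows that $\sigma_n$ is $\alpha$-small. Thus $l\in\mathcal K_\alpha$ if and only if $\theta_l\in\Gamma$, so $\mathcal K_\alpha$ is closed. The necessity in part 2 of Theorem 3 follows as before, and the earlier examples give the converses.

For $\alpha=1/2$, put $v_n=\sqrt n\,\sigma_n$. Since $\sqrt{\theta_kn}\le\sqrt s+1$ and $\sigma_s\le1$ in (8), we get $v_n\le C+\max_{|s-\theta_kn|\le1}v_s$. Iterating gives $v_n=O(\log n)$. If $|\mathcal K_{1/2}|\ge2$, it follows that $\|Z_n-r_\infty\|_2=O(n^{-1/2}\log n)$, which proves the last claim. □

### Proof of Theorem 4

Fix $k\in J$. On the event $\hat k\ne k$,
$$|\widehat R_{\hat k}-\widehat R_k|\le|\widehat R_{\hat k}-\widehat R_{\hat kk}|+|\widehat R_{k\hat k}-\widehat R_k|\le V(k)+V(\hat k)\le2V(k).$$
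Consequently,
$$\|\widehat R_{\hat k}-Z_n\|\le e_k(n)+2\sum_{j\in J\setminus\{k\}}\|\widehat R_j-\widehat R_{jk}\|.$$

Every validation set in $\widehat R_j$ and $\widehat R_{jk}$ has at least $n/j$ elements. So, up to an error of norm at most $2c\sqrt{j/n}$, the difference $\widehat R_j-\widehat R_{jk}$ equals
$$\frac1j\sum_{a=1}^j\Big(Z_{[n]\setminus\mathcal F^j_a}-\frac1k\sum_{b=1}^kZ_{[n]\setminus(\mathcal F^j_a\cup\mathcal F^k_b)}\Big).$$
The sets $\mathcal F^k_b\setminus\mathcal F^j_a$ split $[n]\setminus\mathcal F^j_a$ into $k$ equal folds. Each bracket therefore has norm $\bar e_k(\theta_jn)$. By (2) and $\theta_j\ge1/2$, this is at most $e_k(\theta_jn)+2c\sqrt{k/n}$. Summing over $j$ proves the inequality.

If $J$ meets $\mathcal K_\alpha$, the bound is $\alpha$-small. By Lemma 4, so is $\|Z_n-Z_{M\lfloor n/M\rfloor}\|$, which gives the claim for general $n$. □
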